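# A CONVERSE TO THE ERROR BOUND OF LUO AND TSENG FOR TWICE CONTINUOUSLY DIFFERENTIABLE COSTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the error bound of Luo and Tseng, which estimates the distance from a feasible point to the stationary set by a projected gradient residual. On polyhedral sets it is known to hold for quadratic costs, and for composite costs $g(Ex)+\langle b,x\rangle$ with $g$ essentially smooth and of positive definite Hessian. We show that, up to sign, there are no other such costs. Let $f$ be twice continuously differentiable, not necessarily convex, on an open convex set at whose boundary $|f|$ tends to infinity. Then the bound holds for every linear perturbation of $f$ on every polytope in this set if and only if $f$ is quadratic or one of $\pm f$ is composite. The gradient projection algorithm, with the usual stepsizes, converges linearly on all of these problems if and only if $f$ is quadratic, composite or concave. We also solve both classification problems without the boundary condition, in which case further costs appear. Finally, for convex non-affine $f$ with the boundary condition, we show that the bound holds for all linear perturbations on all similar copies of a non-polyhedral convex body only if the Hessian is everywhere positive definite.

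**KEY WORDS:** Error bound, linear convergence, gradient projection, ruled hypersurface, quadric.

## 1 Introduction

Consider minimizing a smooth function over a polyhedral set. Luo and Tseng [LuT90] treated the cost $g(Ex)+\langle b,x\rangle$, with $g$ strictly convex, essentially smooth and of positive curvature at the optimum. They proved that the distance to the solution set is locally at most a constant times the projected gradient residual, and they deduced the linear convergence of three classical methods. In their last section they announced the same bound for every quadratic cost, convex or not (see [Rob81], [LuT92]). The bound has since become a standard tool, and many sufficient conditions for it have been found (see [LuT93], [Tse10], [WaL14], [ZhS17] and their references).

These two classes of costs look unrelated, and one might expect them to lie in a larger class, containing for instance the sum of an indefinite quadratic and a composite function. What makes them useful is that the bound holds for *every* polyhedral set and *every* linear term, with no nondegeneracy condition to check. In this paper we determine all twice continuously differentiable costs with this property. In the essentially smooth setting of [LuT90], the only addition to the two known classes is the negatives of the composite costs.

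The necessary conditions that we know of concern one problem at a time. For convex problems the bound is equivalent to quadratic growth [DrL18], and for structured convex problems to the calmness of a solution map [ZhS17]. Near an unconstrained local minimum of a $C^2$ function it is equivalent to the Morse–Bott property [ReB25]. None of these results restricts the global form of the cost. Regarding the constraint set, Wang, Lourenço and Pong [WLP25], using a lemma of Shapiro and Nemirovski, showed that a closed convex cone having a Lipschitzian error bound with each of its supporting hyperplanes is polyhedral. We are not aware of an earlier classification of the costs.

We now state the problem. The following assumption is in force throughout.

**Assumption 1.1.** $D$ is a nonempty open convex subset of $\Re^n$, and $f:D\to\Re$ is twice continuously differentiable.

The next assumption is made only where we say so. It corresponds to Assumption 1.1 (c) of [LuT90] and is vacuous when $D=\Re^n$.

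**Assumption 1.2.** $|f(x)|\to\infty$ as $x$ approaches any boundary point of $D$.

For $q\in\Re^n$ and a nonempty compact convex set $X\subset D$, consider the problem

$$\text{minimize } f_q(x)=f(x)+\langle q,x\rangle\quad\text{subject to } x\in X. \tag{1.1}$$

Let $[\cdot]^+$ denote the orthogonal projection onto $X$, and put

$$R(x)=x-[x-\nabla f_q(x)]^+,\qquad X^*=\{x\in X\mid R(x)=0\},\qquad \phi(x)=\operatorname{dist}(x,X^*).$$

Thus $X^*$ is the set of stationary points, that is, of those $x\in X$ which minimize $\langle\nabla f_q(x),\cdot\rangle$ over $X$. We say that *the error bound holds for* $(f_q,X)$ if, for some $\tau$,

$$\phi(x)\le\tau\|R(x)\|,\qquad\forall x\in X. \tag{1.2}$$

[Since $X$ is compact, this is equivalent to the form in [LuT90, Theorem 2.1], which concerns small residuals only.]

Three kinds of functions will appear.

- $f$ is **composite** if $D=\{x\mid Ex\in C_g\}$ and $f(x)=g(Ex)+\langle b,x\rangle$. Here $E$ is a matrix, $b$ is a vector, and $g$ is $C^2$ on an open convex set $C_g$, has a positive definite Hessian there, and tends to $\infty$ at the boundary of $C_g$.
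- $f$ is **developable** if it is convex and is affine on $(x+\ker\nabla^2f(x))\cap D$ for every $x\in D$.
- $f$ is a **quadric function** if some polynomial $Q(x,z)$ of degree at most two satisfies $Q(x,f(x))=0$ and $Q_z(x,f(x))\ne0$ for all $x\in D$. Subscripts on $Q$ denote partial derivatives.

Composite functions are developable, and quadratic functions (polynomials of degree at most two) are quadric functions. All three classes are preserved by translations and by the addition of affine functions.

In Section 2 we derive from the error bound a condition on the restrictions of $f$ to lines. In Section 3 we determine the functions that satisfy it. In Section 4 we prove the error bound for these functions, which completes the classification (Theorems 4.1 and 4.2). In Section 5 we give the corresponding result for gradient projection, with lower bounds on its rate. In Section 6 we treat non-polyhedral sets when $f$ is convex, and in Section 7 we discuss what remains open.

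We write $H(x)[d]=\langle d,\nabla^2f(x)d\rangle$. A *chord* is a nonempty intersection of a line with $D$, and the *curvature* of $f$ along a chord with direction $d$ is $H(\cdot)[d]$. A *similar copy* of a set is its image under a map $x\mapsto a+\mu Ux$, with $\mu>0$ and $U$ orthogonal. A segment counts as its own edge. Linear convergence is meant in the root sense. We will use the inequalities [GaB84, Lemma 1]

$$\min\{1,\alpha\}\|x-[x-v]^+\|\le\|x-[x-\alpha v]^+\|\le\max\{1,\alpha\}\|x-[x-v]^+\|, \tag{1.3}$$

which hold for all $x\in X$, $v\in\Re^n$ and $\alpha>0$.

## 2 A Necessary Condition for the Error Bound

In this section we show that the error bound forces both $f$ and $-f$ to satisfy the following condition.

**(P)** *If the curvature is positive at one point of a chord, then it is positive at every point of that chord.*

Notice that $f$ and $-f$ both satisfy (P) if and only if, on every chord, the curvature of $f$ vanishes either nowhere or identically.

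We begin with two elementary facts about polytopes.

**Lemma 2.1.** Let $\bar x$ minimize $\langle\nu,\cdot\rangle$ over a polytope $X$. There is an $\eta>0$ with the following properties.

(a) If $\|v-\nu\|\le\eta$, then every minimizer of $\langle v,\cdot\rangle$ over $X$ also minimizes $\langle\nu,\cdot\rangle$ over $X$.

(b) If $x,y\in X$ are within distance $\eta$ of $\bar x$, then $x+y-\bar x\in X$.

**Proof.** A vertex that is not optimal for $\nu$ is strictly worse than $\bar x$ for every $v$ near $\nu$. This gives (a). For (b), describe $X$ by finitely many linear inequalities. Those active at $\bar x$ hold at $x+y-\bar x$ by linearity, and the others hold throughout a neighborhood of $\bar x$. **Q.E.D.**

The next lemma turns a violation of (P) into a problem with a degenerate edge. The shape of the constraint set may be prescribed.

**Lemma 2.2.** Let $K\subset\Re^n$ be a polytope with more than one point, and suppose that $f$ (respectively, $-f$) violates (P). Then there exist a vector $q$, a similar copy $X\subset D$ of $K$, and an edge $\{\bar x+td\mid0\le t\le\delta\}$ of $X$, with $\|d\|=1$, such that the function

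$$\psi(t)=\langle\nabla f(\bar x+td)-\nabla f(\bar x),d\rangle$$

has the following properties.

(a) $\psi(0)=\psi'(0)=0$, and $\psi'>0$ (respectively, $\psi'<0$) on $(0,\delta]$.

(b) $X^*=\{\bar x\}$ (respectively, $\bar x\in X^*\subseteq\{\bar x,\bar x+\delta d\}$).

(c) If $\alpha>0$ and both $t$ and $t-\alpha\psi(t)$ lie in $[0,\delta]$, then

$$[\bar x+td-\alpha\nabla f_q(\bar x+td)]^+=\bar x+(t-\alpha\psi(t))d.$$

**Proof.** On some chord the curvature of $f$ (respectively, $-f$) is positive at one point and nonpositive at another. A maximal interval on which it is positive then has an end point $\bar x$ in the chord, and the curvature vanishes at $\bar x$. Let $d$ be the unit vector pointing from $\bar x$ into this interval. Then (a) holds for all small $\delta$.

Move $K$ by an isometry so that one of its edges starts at $\bar x$ in the direction $d$. Choose $\nu$ so that this edge is the set of minimizers of $\langle\nu,\cdot\rangle$ over the polytope; in particular, $\langle\nu,d\rangle=0$. Take $\eta$ from Lemma 2.1 (a). Shrinking the polytope toward $\bar x$ preserves these properties of $\nu$ and $\eta$. Put $q=\nu-\nabla f(\bar x)$, and shrink until the resulting polytope $X$ lies in $D$, (a) holds, and $\|\nabla f_q-\nu\|\le\eta$ on $X$.

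Then $\bar x\in X^*$ and, by Lemma 2.1 (a), $X^*$ is contained in the edge. Since $\langle\nabla f_q(\bar x+td),d\rangle=\psi(t)$, part (b) follows from (a).

Finally, write $\nabla f_q(\bar x+td)=\psi(t)d+\nu(t)$, with $\nu(t)$ orthogonal to $d$. Then $\|\nu(t)-\nu\|\le\eta$, so $\langle\nu(t),\cdot\rangle$ attains its minimum over $X$ on the edge, and hence at every point of the edge. Thus $-\alpha\nu(t)$ is normal to $X$ at every point of the edge, which proves (c). **Q.E.D.**

**Theorem 2.1.** Suppose that $f$ or $-f$ violates (P), and let $K$ be a polytope with more than one point. Then the error bound fails for some $q$ and some similar copy $X\subset D$ of $K$. If $\nabla^2f$ is locally Lipschitz continuous, then on the same problem even the bound $\phi(x)\le\tau\|R(x)\|^\gamma$ fails for every $\gamma>1/2$.

**Proof.** Take the problem of Lemma 2.2 and let $x=\bar x+td$, with $t>0$ small. Then $\phi(x)=t$, whereas $\|R(x)\|=|\psi(t)|=o(t)$. If the Hessian is locally Lipschitz continuous, then $\psi(t)=O(t^2)$. **Q.E.D.**

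## 3 A Rigidity Result

In this section we determine the functions that satisfy (P). The main case is that of an indefinite Hessian. Our argument in the plane rests on the classical observation that a doubly ruled surface lies on the quadric through three of its rulings (see [HiC52]). In higher dimensions, the theorem of Maschke, Pick and Berwald (see [NoS94]) gives a related characterization of quadrics, but it requires more derivatives and a nonsingular Hessian. Neither is available here, so we assemble the quadric from its plane sections.

**Lemma 3.1.** Suppose that $f$ satisfies (P), that $H(x)[e]>0$ for some $e$, and that $H(x)[d]=0$, where $d\neq0$. Then $f$ is affine on the chord through $x$ with direction $d$.

**Proof.** Changing the sign of $e$ if necessary, we may assume that $\langle d,\nabla^2f(x)e\rangle\ge0$. Then $d_s=d+se$ satisfies $H(x)[d_s]>0$ for all $s>0$. Let $x+td\in D$. By (P), $H(x+td_s)[d_s]>0$ for small $s>0$, so $H(x+td)[d]\ge0$. Strict inequality would contradict (P), because $H(x)[d]=0$. **Q.E.D.**

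Suppose now that $\nabla^2f$ is indefinite at some point. After a translation and the subtraction of an affine function, we have

$$0\in D,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad h(x):=\tfrac12H(0)[x]\ \text{ is indefinite}. \tag{3.1}$$

Our aim is to find a linear function $\ell$ and a scalar $c$ such that

$$f(x)\bigl(1+\ell(x)+cf(x)\bigr)=h(x). \tag{3.2}$$

We do this first locally in the plane, then globally in the plane, and then in general.

**Lemma 3.2.** Let $n=2$, and suppose that $f$ satisfies (P) and (3.1). Then (3.2) holds near $0$ for some $\ell$ and $c$. In particular, $f$ is real analytic near $0$.

**Proof.** For $x$ near $0$, the form $H(x)$ has two distinct null directions, which depend continuously on $x$. Let $A(x)$ and $B(x)$ be the chords through $x$ with these directions. By Lemma 3.1, $f$ is affine on each of them.

Choose three distinct points $x^1,x^2,x^3$ of $B(0)$, so close to $0$ that each $A(x^i)$ is transversal to $B(0)$. The graph of $f$ over $A(x^i)$ lies on a line in $\Re^3$. A polynomial of degree at most two in three variables has ten coefficients, and it vanishes on a line if it vanishes at three points of the line. Hence some nonzero such polynomial $Q$ vanishes on all three lines.

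For $x$ sufficiently near $0$, the chord $B(x)$ meets the chords $A(x^i)$ in three distinct points of $D$. On $B(x)$, the function $y\mapsto Q(y,f(y))$ is thus a polynomial of degree at most two with three zeros. Therefore $Q(x,f(x))=0$ for all $x$ near $0$.

Write $Q(x,z)=a(x)+z(\beta+\ell(x)+cz)$, with $a$ quadratic and $\ell$ linear. Since $f(x)=h(x)+o(\|x\|^2)$, we must have $a=-\beta h$. Suppose that $\beta=0$. For any $u$ with $h(u)\ne0$ and all small $t\ne0$, we have $f(tu)\ne0$, and so $t\ell(u)+cf(tu)=0$. This forces $\ell(u)=0$ and $c=0$. Such $u$ are dense, so $Q=0$, a contradiction. Hence we may scale $Q$ so that $\beta=1$, which gives (3.2). Analyticity follows from the implicit function theorem. **Q.E.D.**

**Lemma 3.3.** Under the hypotheses of Lemma 3.2, relation (3.2) holds on all of $D$.

**Proof.** Let $Q(x,z)=z(1+\ell(x)+cz)-h(x)$, and let $G$ be the interior of $\{x\in D\mid Q(x,f(x))=0\}$. Then $0\in G$, so it suffices to show that $G$ is closed in $D$. Consider the quadratic form

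$$\hat Q(x,z,s)=z(s+\ell(x)+cz)-h(x)$$

on $\Re^4$. It is nonsingular, of signature $(2,2)$.

Let $y\in D$ lie in the closure of $G$. Differentiating $Q(x,f(x))=0$ twice on $G$ and passing to the limit, we obtain

$$Q_x+Q_z\nabla f(y)=0,\qquad Q_z\,H(y)[v]+2\hat Q\bigl(v,\langle\nabla f(y),v\rangle,0\bigr)=0\quad\forall v, \tag{3.3}$$

where $Q_x$ and $Q_z$ are evaluated at $(y,f(y))$. Also, $\hat Q$ vanishes at $p=(y,f(y),1)$. If $Q_z=0$, then $Q_x=0$ by (3.3), and Euler's identity gives $\nabla\hat Q(p)=0$. This is impossible, so $Q_z\ne0$.

By the first relation in (3.3), the vectors $(v,\langle\nabla f(y),v\rangle,0)$ are $\hat Q$-orthogonal to $p$. They form a plane complementary to $p$ in the three-dimensional space $p^\perp$. Since $p$ is isotropic and $\hat Q$ has signature $(2,2)$, the form $\hat Q$ has signature $(1,1)$ on this plane. By the second relation in (3.3), $H(y)$ is indefinite.

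Lemma 3.2, applied at $y$, now shows that $f$ is analytic on a ball around $y$. The function $Q(x,f(x))$ is analytic on this ball and vanishes on its intersection with $G$, a nonempty open set. Hence $y\in G$. **Q.E.D.**

**Lemma 3.4.** Let $n$ be arbitrary, and suppose that $f$ satisfies (P) and (3.1). Then (3.2) holds on $D$ for some $\ell$ and $c$, and $f$ is a quadric function.

**Proof.** Call a vector $u$ positive, negative or null according to the sign of $h(u)$. A positive vector and a negative vector span a plane on which $h$ is indefinite, and Lemma 3.3 applies to the restriction of $f$ to this plane. Consequently, for every non-null $u$ there are scalars $\ell(u)$ and $c(u)$ such that

$$f(tu)\bigl(1+t\ell(u)+c(u)f(tu)\bigr)=t^2h(u)\qquad\text{whenever } tu\in D. \tag{3.4}$$

These scalars are unique, because $f(tu)=t^2h(u)+o(t^2)$. Thus $\ell(su)=s\ell(u)$ for $s\ne0$. Moreover, if $u$ is positive and $v$ is negative, then uniqueness and Lemma 3.3 give $c(u)=c(v)$ and

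$$\ell(u+v)=\ell(u)+\ell(v),\qquad\text{provided that $u+v$ is not null}. \tag{3.5}$$

In particular, $c(\cdot)$ is a constant $c$.

We claim that $\ell$ is the restriction of a linear function. Let $\Gamma$ be a nonempty open convex cone of positive vectors, let $u^1,u^2\in\Gamma$, and let $v$ be negative. For large $t$, both $u^1+tv$ and $u^1+u^2+tv$ are negative, so (3.5) yields

$$\ell(u^1+u^2)+\ell(tv)=\ell(u^1+u^2+tv)=\ell(u^2)+\ell(u^1+tv)=\ell(u^2)+\ell(u^1)+\ell(tv).$$

Hence $\ell$ is additive and positively homogeneous on $\Gamma$, and so it agrees on $\Gamma$ with a linear function $\bar\ell$ on $\Gamma-\Gamma=\Re^n$. If $v$ is negative and $u\in\Gamma$, then $u+tv\in\Gamma$ for small $t$, and (3.5) gives $\ell(v)=\bar\ell(v)$. If $u$ is any positive vector, then $u+tv$ is negative for large $t$, and (3.5) gives $\ell(u)=\bar\ell(u)$. This proves the claim. By (3.4), relation (3.2) holds at all non-null points of $D$, and by continuity it holds on $D$.

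It remains to show that $Q(x,z)=z(1+\ell(x)+cz)-h(x)$ satisfies $Q_z\ne0$ on the graph of $f$. Suppose that $Q_z=0$ at $(y,f(y))$. Differentiating (3.2) shows that $Q_x=0$ there too, so $Q$ is a homogeneous quadratic form in $(x-y,z-f(y))$. Dividing $Q(y+tv,f(y+tv))=0$ by $t^2$ and letting $t\to0$, we see that this form vanishes on the hyperplane $\{(v,\langle\nabla f(y),v\rangle)\mid v\in\Re^n\}$. Hence $Q$ is a product of two affine functions. At $z=0$ their product is the nonzero homogeneous quadratic $-h$, so both factors vanish at the origin. Then $Q$ has no linear term, which contradicts the presence of the term $z$. **Q.E.D.**

We can now prove the two main results of this section.

**Theorem 3.1.** If $f$ satisfies (P), then $f$ is concave, or developable, or a quadric function.

**Proof.** Suppose that $f$ is not concave. If its Hessian is indefinite somewhere, then Lemma 3.4 applies. Otherwise, $\nabla^2f(x^0)$ is positive semidefinite and nonzero for some $x^0$. The points $y$ with $H(x^0)[y-x^0]>0$ are dense in $D$. At each of them $H(y)[y-x^0]>0$ by (P), so $\nabla^2f(y)$, which is not indefinite, is positive semidefinite. By continuity, $f$ is convex.

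If now $0\ne d\in\ker\nabla^2f(x)$, then (P) and convexity show that the curvature vanishes on the whole chord through $x$ with direction $d$. Thus $f(x+d)=f(x)+\langle\nabla f(x),d\rangle$ for all $d\in\ker\nabla^2f(x)$ with $x+d\in D$, and $f$ is developable. **Q.E.D.**

**Theorem 3.2.** Suppose that Assumption 1.2 holds and that $f$ satisfies (P). Then $f$ is concave, or composite, or quadratic with $D=\Re^n$.

**Proof.** By Assumption 1.2, a chord on which $f$ is affine is an entire line. Suppose that $f$ is not concave. By the preceding proof, there are two cases.

*Case 1: $f$ is developable.* [This is an elementary convex instance of the cylinder theorem of [HaN59].] Let $d\in\ker\nabla^2f(x)$, so that $f$ is affine on the line $x+\Re d$. Any $y\in D$ can be written as $(1-\mu)x+\mu y'$, with $y'\in D$ and $0<\mu<1$. By convexity, for every real $t$ we have $y+td\in D$ and

$$f(y+td)\le(1-\mu)f(x)+\mu f(y')+t\langle\nabla f(x),d\rangle.$$

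A convex function on $\Re$ that lies below an affine function is affine, with the same slope. It follows that $N=\ker\nabla^2f(x)$ does not depend on $x$, that $D+N=D$, and that the orthogonal projection $b$ of $\nabla f(x)$ onto $N$ does not depend on $x$. Let the rows of $E$ be an orthonormal basis of $N^\perp$, and put $g(t)=f(E^Tt)$ on $C_g=ED$. Then $f(x)=g(Ex)+\langle b,x\rangle$ and $\nabla^2g$ is positive definite. Since a convex function is bounded below on bounded sets, Assumption 1.2 shows that $g\to\infty$ at the boundary of $C_g$. Thus $f$ is composite.

*Case 2: the Hessian is indefinite somewhere.* Normalize as in (3.1), so that (3.2) holds. Let $Z$ be the set of vectors $u$ with $h(u)=0$ and $\nabla h(u)\ne0$. Diagonalizing $h$ shows that $Z$ spans $\Re^n$. By Lemma 3.1, $f$ vanishes on the entire line $\Re u$ for each $u\in Z$. Since $D$ is convex, $D=\Re^n$.

Differentiating (3.2) at the point $tu$, with $u\in Z$, gives

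$$(1+t\ell(u))\nabla f(tu)=t\nabla h(u),\qquad\forall t\in\Re.$$

If $\ell(u)\ne0$, then the choice $t=-1/\ell(u)$ contradicts $\nabla h(u)\ne0$. Hence $\ell=0$, and $f+cf^2=h$ on $\Re^n$. As $h$ takes every real value, we must have $c=0$. Thus $f=h$. **Q.E.D.**

## 4 The Costs for Which the Error Bound Holds

In this section we prove that the necessary condition of Section 2 is also sufficient. The proof compares $f$ with a quadratic function, for which we use the following known result ([Rob81], [LuT92]).

**Lemma 4.1.** Let $p$ be a quadratic function, let $X$ be a polytope, and let $P^*$ be the set of stationary points of $p$ on $X$. There is a $\tau_0>0$ such that $\operatorname{dist}(x,P^*)\le\tau_0\|x-[x-\nabla p(x)]^+\|$ for all $x\in X$.

[The cited papers state this for small residuals, which suffices because $X$ is bounded.]

In the quadric case, the next lemma clears a denominator at a stationary value. A similar device is used in [ZYP21] to compute Kurdyka–Łojasiewicz exponents of quotients.

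**Lemma 4.2.** Suppose that $f$ or $-f$ is developable, or that $f$ is a quadric function. Let $q\in\Re^n$, let $X\subset D$ be a polytope, and let $\bar x\in X^*$. Then there exist $\tau>0$ and $\delta>0$ such that, for each $x\in X$ with $\|x-\bar x\|\le\delta$, some $y\in X^*$ satisfies

$$f_q(y)=f_q(\bar x),\qquad\|x-y\|\le\tau\|R(x)\|.$$

**Proof.** We may assume that $q=0$, $\bar x=0$ and $f(0)=0$. Put $\nu=\nabla f(0)$. We first construct a quadratic function $p(x)=\langle\nu,x\rangle+\frac12\langle x,Mx\rangle$, a continuous function $w$ with $w(0)=1$, and a continuously differentiable map $e$ such that, near $0$:

(i) $\nabla p=w\nabla f+e$;

(ii) if $\langle\nu,y\rangle=\langle y,My\rangle=0$, then $f(y)=0$ and $e(y)=0$;

(iii) the Jacobian of $e$ at $0$ equals $u\nu^T$ for some vector $u$.

Suppose that $f$ or $-f$ is developable. Take $M=\nabla^2f(0)$, $w=1$ and $e=\nabla p-\nabla f$. Then (i) holds, and (iii) holds with $u=0$. Since $M$ is semidefinite, $\langle y,My\rangle=0$ implies $My=0$, and hence $f(y)=\langle\nu,y\rangle$. The function $f-\langle\nu,\cdot\rangle$ has one sign and vanishes at $y$, so $\nabla f(y)=\nu=\nabla p(y)$. This gives (ii).

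Suppose that $f$ is a quadric function. Scale $Q$ so that $Q_z(0,0)=1$, and write $Q(x,z)=z(\beta(x)+cz)-p(x)$, with $\beta$ affine and $p$ quadratic. Take $w=\beta+cf$ and $e=f\nabla w$. Then $w(0)=1$ and $p=wf$, so $p(0)=0$, $\nabla p(0)=\nu$, and (i) holds. Property (iii) holds with $u=\nabla w(0)$. The hypothesis of (ii) gives $p(y)=0$, whence $f(y)=0$ and $e(y)=0$.

Now let $P^*$ be as in Lemma 4.1, so that $0\in P^*$. Consider any $y\in P^*$ near $0$. It minimizes $\langle\nabla p(y),\cdot\rangle$ over $X$, so Lemma 2.1 (a) gives $\langle\nu,y\rangle=0$. Both $0$ and $2y$ lie in $X$ [cf. Lemma 2.1 (b)], so also $\langle\nabla p(y),y\rangle=0$. Therefore $\langle y,My\rangle=0$. By (i) and (ii), we conclude that

$$\langle\nu,y\rangle=0,\qquad f(y)=0,\qquad e(y)=0,\qquad y\in X^*. \tag{4.1}$$

Let $x\in X$ be near $0$, and let $y$ be a point of $P^*$ nearest to $x$. Then $\|y\|\le2\|x\|$, so (4.1) applies. Also $0<w(x)\le2$. By Lemma 4.1, (i), (1.3) and the nonexpansiveness of the projection,

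$$\|x-y\|\le\tau_0\bigl(2\|R(x)\|+\|e(x)\|\bigr). \tag{4.2}$$

Since $e$ is continuously differentiable, (iii) and (4.1) give, for $x$ sufficiently near $0$,

$$\|e(x)\|=\|e(x)-e(y)\|\le\|u\|\,|\langle\nu,x\rangle|+\frac1{2\tau_0}\|x-y\|. \tag{4.3}$$

Finally, the point $x-R(x)$ minimizes $\langle\nabla f(x)-R(x),\cdot\rangle$ over $X$, and $\nabla f(x)-R(x)\to\nu$ as $x\to0$. By Lemma 2.1 (a), $\langle\nu,x-R(x)\rangle=0$, so $|\langle\nu,x\rangle|\le\|\nu\|\|R(x)\|$. Combining this with (4.2) and (4.3) yields

$$\|x-y\|\le2\tau_0\bigl(2+\|u\|\|\nu\|\bigr)\|R(x)\|.$$

**Q.E.D.**

We now have the classification on an arbitrary open convex domain.

**Theorem 4.1.** Let $K\subset\Re^n$ be any polytope with more than one point. The following are equivalent.

(a) The error bound holds for $(f_q,X)$ for every $q$ and every polytope $X\subset D$.

(b) The error bound holds for $(f_q,X)$ for every $q$ and every similar copy $X\subset D$ of $K$.

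(c) On every chord, the curvature of $f$ vanishes either nowhere or identically.

(d) Either $f$ or $-f$ is developable, or $f$ is a quadric function.

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Theorem 2.1.

Suppose that (c) holds, so that $f$ and $-f$ satisfy (P). If $f$ is affine, then (d) holds. Otherwise one of $\pm f$ is not concave, and Theorem 3.1 gives (d).

Suppose that (d) holds. By Lemma 4.2 and compactness, (1.2) holds on a relatively open subset of $X$ containing $X^*$. On the rest of $X$, $\|R\|$ is bounded away from zero and $\phi$ is bounded. This gives (a). **Q.E.D.**

[Statement (a) also yields the bound near each stationary point in $D$ of an arbitrary polyhedral set. It suffices to intersect the set with a small cube centered at that point.]

With the boundary condition, we obtain the converse announced in the introduction.

**Theorem 4.2.** Under Assumption 1.2, the error bound holds for every $q$ and every polytope $X\subset D$ if and only if $f$ is quadratic or one of $\pm f$ is composite.

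**Proof.** Sufficiency is contained in Theorem 4.1. Conversely, if the bound always holds, then $f$ and $-f$ satisfy (P). Either $f$ is affine, or Theorem 3.2 applies to one of $\pm f$ that is not concave. **Q.E.D.**

For example, consider any non-quadratic $C^2$ function on $\Re^n$ that is neither convex nor concave. By Theorems 4.1 and 4.2, it violates the error bound on some cube after the addition of some linear term.

None of the hypotheses of Theorem 4.2 can simply be dropped.

- *The boundary condition.* Theorem 4.1 covers a quadratic function, of any signature, divided by a positive affine function. It also covers the square root of a positive quadratic function. The developable functions are closed under sums and affine substitutions, and they include $x_1\ln(x_1/x_2)$ on the open positive quadrant. In general, these costs are neither quadratic nor composite up to sign.
- *Second derivatives.* The function $(\max\{0,t\})^2$ on $\Re$ has a piecewise affine derivative, and it satisfies the bound for every $q$ on every segment.
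- *The linear term.* The function $t+t^3$ satisfies the bound on every segment when $q=0$.

## 5 Linear and Sublinear Convergence of Gradient Projection

The error bound is sufficient for the linear convergence of descent methods, but its failure does not by itself show that a method is slow. In this section we determine exactly when the following method of [Gol64] and [LeP65] is always linearly convergent.

**Gradient Projection Algorithm**

Starting from any $x^0\in X$, generate

$$x^{r+1}=[x^r-\alpha^r\nabla f_q(x^r)]^+,\qquad r=0,1,\dots \tag{5.1}$$

As in [LuT90], the usual stepsize rule is

$$\epsilon\le\alpha^r\le\frac2{\lambda+2\epsilon},\qquad\forall r, \tag{5.2}$$

where $\epsilon>0$ and $\lambda$ is a Lipschitz constant of $\nabla f$ on $X$. Write $s^r=\|x^{r+1}-x^r\|$. Under (5.2), the descent lemma and (1.3) give

$$f_q(x^r)-f_q(x^{r+1})\ge\epsilon(s^r)^2,\qquad\|R(x^r)\|\le s^r/\min\{1,\epsilon\}. \tag{5.3}$$

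Hence $s^r\to0$, and every limit point of $\{x^r\}$ lies in $X^*$.

We first treat concave costs, for which no error bound is needed.

**Lemma 5.1.** If $f$ is concave and $X\subset D$ is a polytope, then every sequence generated by (5.1)–(5.2) is eventually constant.

**Proof.** Let $\bar x$ be a limit point, put $\nu=\nabla f_q(\bar x)$, and take $\eta$ from Lemma 2.1. The point $x^r$ minimizes $\langle v^r,\cdot\rangle$ over $X$, where

$$v^r=\nabla f_q(x^{r-1})+(x^r-x^{r-1})/\alpha^{r-1},$$

and $v^r-\nabla f_q(x^r)\to0$. Hence there exist $\rho\in(0,\eta/2]$ and $r_0$ such that, for $r\ge r_0$, we have $s^r\le\rho/2$, and $\|x^r-\bar x\|\le\rho$ implies $\|v^r-\nu\|\le\eta$.

Suppose that $r\ge r_0$ and $\|x^r-\bar x\|\le\rho$. By Lemma 2.1 (a), $\langle\nu,x^r-\bar x\rangle=0$, so concavity gives $\langle\nabla f_q(x^r),x^r-\bar x\rangle\le0$. By Lemma 2.1 (b), $x^{r+1}+x^r-\bar x\in X$. Testing the projection (5.1) against this point, we obtain

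$$\langle x^{r+1}-\bar x,x^r-\bar x\rangle\ge\|x^r-\bar x\|^2-\alpha^r\langle\nabla f_q(x^r),x^r-\bar x\rangle\ge\|x^r-\bar x\|^2.$$

Thus $\|x^{r+1}-\bar x\|\ge\|x^r-\bar x\|$.

It follows that $\|x^{r+1}-\bar x\|\ge\min\{\|x^r-\bar x\|,\rho/2\}$ for all $r\ge r_0$. Since $\bar x$ is a limit point, this forces $x^r=\bar x$ for all $r\ge r_0$. **Q.E.D.**

**Theorem 5.1.** Suppose that $f$ is concave, or developable, or a quadric function. Then, for every $q$ and every polytope $X\subset D$, every sequence generated by (5.1)–(5.2) converges at least linearly to an element of $X^*$.

**Proof.** The concave case is Lemma 5.1. In the other cases we follow the argument of [LuT93]. Let $v=\lim_r f_q(x^r)$. The limit points of $\{x^r\}$ form a compact subset of $X^*$ on which $f_q=v$. Cover this set by finitely many of the neighborhoods given by Lemma 4.2. Using (5.3), we find a $\kappa$ such that, for all large $r$, some $y^r\in X$ satisfies $f_q(y^r)=v$ and $\|x^r-y^r\|\le\kappa s^r$.

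By the projection property,

$$\langle\nabla f_q(x^r),x^{r+1}-y^r\rangle\le\epsilon^{-1}s^r\|x^{r+1}-y^r\|.$$

The segment joining $x^{r+1}$ to $y^r$ lies within distance $(1+\kappa)s^r$ of $x^r$ and has length at most $(1+\kappa)s^r$. The Mean Value Theorem and (5.3) therefore give

$$f_q(x^{r+1})-v\le\bigl(\epsilon^{-1}+\lambda(1+\kappa)\bigr)(1+\kappa)(s^r)^2\le\kappa'\bigl(f_q(x^r)-f_q(x^{r+1})\bigr)$$

for some constant $\kappa'$. Hence $f_q(x^r)-v$ decreases geometrically. By (5.3), $s^r$ is bounded by a convergent geometric sequence, and the result follows. **Q.E.D.**

For every other cost there is a lower bound, and it holds for all bounded stepsizes.

**Theorem 5.2.** Suppose that $f$ is neither concave, nor developable, nor a quadric function, and let $K$ be a polytope with more than one point. Then there exist $q$ and a similar copy $X\subset D$ of $K$, with a single stationary point $\bar x$, such that the following holds. For every $\bar\alpha>0$ there is an $x^0\in X$ from which every sequence (5.1) with stepsizes in $(0,\bar\alpha]$ satisfies $x^r\ne\bar x$ for all $r$ and

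$$\|x^{r+1}-\bar x\|/\|x^r-\bar x\|\to1.$$

Moreover, for some $c>0$ and all $r\ge1$:

(a) $\|x^r-\bar x\|\ge c/r$ if $\nabla^2f$ is locally Lipschitz continuous;

(b) $\|x^r-\bar x\|\ge c/\sqrt r$ if $f$ is convex and of class $C^4$.

**Proof.** By Theorem 3.1, $f$ violates (P). Take the problem of Lemma 2.2, so that $\psi>0$ on $(0,\delta]$ and $\psi(t)=o(t)$. Choose $t_0\in(0,\delta]$ with $\bar\alpha\psi(t)\le t/2$ on $[0,t_0]$, and let $x^0=\bar x+t_0d$. By Lemma 2.2 (c), $x^r=\bar x+t_rd$, where

$$t_{r+1}=t_r-\alpha^r\psi(t_r)\in[t_r/2,\,t_r).$$

Whether the limit of $\{t_r\}$ is zero or positive, we have $t_{r+1}/t_r\to1$.

In case (a), $\psi(t)=O(t^2)$. In case (b), $\psi'$ is a nonnegative $C^2$ function on a neighborhood of $0$ and vanishes at $0$, so $\psi(t)=O(t^3)$. Thus $\bar\alpha\psi(t)\le Ct^{k+1}$ on $[0,t_0]$, with $k=1$ and $k=2$ respectively. Since $(1-s)^{-k}\le1+6s$ for $0\le s\le1/2$, we obtain $t_{r+1}^{-k}\le t_r^{-k}+6C$. This proves (a) and (b). **Q.E.D.**

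The functions $t^3$ and $t^4$ on $\Re$ show that the exponents in (a) and (b) cannot be improved.

**Corollary 5.1.** Under Assumption 1.2, the sequences (5.1)–(5.2) converge at least linearly for every $q$, every polytope $X\subset D$ and every $x^0\in X$ if and only if $f$ is quadratic, composite or concave.

**Proof.** Sufficiency follows from Theorem 5.1. For necessity, the proof of Theorem 5.2 shows that $f$ must satisfy (P), and Theorem 3.2 then applies. **Q.E.D.**

## 6 Non-Polyhedral Constraint Sets

In this section we assume that $f$ is convex, and we ask when the polyhedrality of $X$ can be relaxed. One such case is known. If $\nabla^2f$ is positive definite on $D$, then $f$ is strongly convex on every compact convex $X\subset D$, and the error bound holds there ([Pan87]; see also [FaP03, Theorem 2.3.3]). We show that, for non-affine $f$ satisfying Assumption 1.2, this is the only case. By a *convex body* we mean a compact convex set with nonempty interior.

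The first lemma says that a convex cost which is not developable fails even where the constraints are inactive. It is closely related to the Morse–Bott characterization of [ReB25].

**Lemma 6.1.** If $f$ is convex and not developable, then there exist $q$ and $\bar x\in D$ such that the error bound fails on every convex body $X\subset D$ with $\bar x$ in its interior.

**Proof.** By the last paragraph of the proof of Theorem 3.1, $f$ violates (P). Take $\bar x$ and $d$ as in Lemma 2.2 (a), so that $\nabla^2f(\bar x)d=0$, and put $q=-\nabla f(\bar x)$. Let $S$ be the convex set of minimizers of $f_q$ over $D$, and let $V$ be the span of $S-\bar x$. Since $\nabla f_q$ vanishes on $S$, we have $V\subseteq\ker\nabla^2f(\bar x)$.

If $\bar x$ is in the relative interior of $S$, then $d\notin V$ by Lemma 2.2 (a), and we put $e=d$. Otherwise, let $e\in V$ be a unit vector with $\langle e,y-\bar x\rangle\le0$ for all $y\in S$. In both cases $\nabla^2f(\bar x)e=0$, and $\operatorname{dist}(\bar x+te,S)\ge ct$ for some $c>0$ and all $t>0$.

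Since $X^*=X\cap S$, the points $x=\bar x+te$ with small $t>0$ satisfy $\phi(x)\ge ct$, whereas $\|R(x)\|\le\|\nabla f_q(x)\|=o(t)$. **Q.E.D.**

The second lemma rests on two theorems of Klee [Kle59]. A compact convex set in $\Re^n$ is a polytope if, for some $m$ with $2\le m\le n$, all of its $m$-dimensional orthogonal projections are polytopes. It is also a polytope if all of its two-dimensional sections are polytopes. For cones and hyperplanes, a result of the following type appears in [WLP25].

**Lemma 6.2.** Let $K\subset\Re^n$ be a convex body that is not a polytope, and let $1\le j\le n-1$. Then there exist a $j$-dimensional affine subspace $L$ meeting $K$ and points $x^k\in K\setminus L$ such that

$$\operatorname{dist}(x^k,L)/\operatorname{dist}(x^k,K\cap L)\to0.$$

**Proof.** By Klee's theorems, there is an orthogonal projection $\pi$ of rank $n-j+1$ such that $Y=\pi K$ has a two-dimensional section $P$ with infinitely many extreme points. Choose distinct extreme points $p^k$ of $P$ with $p^k\to p$, $p^k\ne p$ and $(p^k-p)/\|p^k-p\|\to d$.

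We claim that $p+td\notin P$ for all $t>0$. Suppose that $p+td\in P$ for some $t>0$. For large $k$, the extreme point $p^k$ cannot lie on the line $L'=p+\Re d$, since it would be interior to the segment from $p$ to $p+td$. So infinitely many $p^k$ lie strictly on one side of $L'$ in the plane of $P$. Fix one of them, say $p'$. The later ones on that side eventually lie in the triangle with vertices $p$, $p+td$ and $p'$, without being vertices of it. This contradicts their extremality and proves the claim.

Thus $Y\cap L'\subseteq\{p-td\mid t\ge0\}$, and hence

$$\operatorname{dist}(p^k,L')=o(\|p^k-p\|),\qquad\operatorname{dist}(p^k,Y\cap L')\ge(1-o(1))\|p^k-p\|.$$

Let $L=\pi^{-1}(L')$, which has dimension $j$, and choose $x^k\in K$ with $\pi x^k=p^k$. Then $\operatorname{dist}(x^k,L)=\operatorname{dist}(p^k,L')$ and $\operatorname{dist}(x^k,K\cap L)\ge\operatorname{dist}(p^k,Y\cap L')$. Discarding finitely many $k$ completes the proof. **Q.E.D.**

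**Theorem 6.1.** Suppose that $f$ is convex, is not affine, and satisfies Assumption 1.2. Let $K\subset\Re^n$ be a convex body. The error bound holds for every $q$ and every similar copy $X\subset D$ of $K$ if and only if at least one of the following holds:

(a) $\nabla^2f$ is positive definite on $D$;

(b) $f$ is composite and $K$ is a polytope.

**Proof.** Sufficiency is Pang's bound in case (a) and Theorem 4.2 in case (b).

Conversely, suppose that the bound always holds. By Lemma 6.1, $f$ is developable. By Case 1 in the proof of Theorem 3.2, $f$ is composite, and $N=\ker\nabla^2f(x)$ does not depend on $x$. Since $f$ is not affine, $j=\dim N\le n-1$. If $j=0$, then (a) holds.

Suppose then that $j\ge1$ and that $K$ is not a polytope. Fix $\bar x\in D$ and a closed ball $\mathcal B\subset D$ centered at $\bar x$, and put $q=-\nabla f(\bar x)$. The set of minimizers of $f_q$ over $D$ is $\bar x+N$. Take $L$ from Lemma 6.2. Choose a similarity that maps $L$ onto $\bar x+N$, a point of $K\cap L$ to $\bar x$, and $K$ onto a set $X\subset\mathcal B$. Then $X^*=X\cap(\bar x+N)$. Since $\nabla f_q$ vanishes on $\bar x+N$ and is Lipschitz continuous on $\mathcal B$, there is a constant $C$ such that

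$$\|R(x)\|\le\|\nabla f_q(x)\|\le C\operatorname{dist}(x,\bar x+N),\qquad\forall x\in X.$$

By Lemma 6.2, the error bound fails on $X$. This contradiction shows that (b) holds. **Q.E.D.**

[Affine costs must be excluded, since they satisfy the error bound on every Euclidean ball.]

## 7 Conclusion and Extensions

We have determined the twice continuously differentiable costs for which the error bound of [LuT90] holds on all polytopes and for all linear terms. When $|f|$ tends to infinity at the boundary of its domain, they are the two classes named in that paper and the negatives of the composite costs. Under the same condition, gradient projection is always linearly convergent exactly for the quadratic, composite and concave costs. Any further extension of these results must therefore give up second derivatives or the boundary condition, or else restrict the constraint set or the linear term.

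Several questions remain. We have not classified the costs with merely Lipschitz continuous gradient, which include piecewise quadratic examples. The bound also holds for variational inequalities with a nonsymmetric affine map [LuT92], and our argument in Section 3 does not cover maps that are not gradients. Theorem 6.1 does not treat nonconvex costs on non-polyhedral sets. Finally, exact coordinate minimization may take steps much longer than the residual, so the lower bounds of Section 5 do not apply to it, and it may converge linearly on a larger class of costs.
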